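\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\He}{\mathcal{H}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\bq}{\textsc{bq}}
\newcommand{\sbq}{\textsc{sbq}}

\title{In High Dimensions, Sequential Bayesian Quadrature\\ is Optimal and Herding is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel herding and sequential Bayesian quadrature minimise the same discrepancy, the first with uniform weights and the second with optimal ones. We determine what the optimal weights are worth in high dimensions. Take a Mat\'ern kernel of any smoothness and a target such as the standard Gaussian, and suppose that Monte Carlo needs $M$ samples to reach a fixed fraction of the prior error. Sequential Bayesian quadrature then needs $M^{\pi/4+o(1)}$ samples, and no quadrature rule has a smaller exponent. Every rule with non-negative weights needs $M^{1-o(1)}$, as does every rule whose weights sum to one, and every reweighting of i.i.d.\ samples from the target. For kernels $\exp(-|x-y|^\alpha)$ the exponent $\pi/4$ is replaced by a Wallis integral, which tends to zero as $\alpha\to2$. More generally, we find the optimal error exponent for every budget $M^\beta$, and show that the greedy algorithm attains it at all of these budgets.
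\end{abstract}

\section{INTRODUCTION}

\paragraph{The problem: Weights} Kernel herding \citep{chen} and Bayesian quadrature (\bq{}) \citep{ohagan,rasmussen} both approximate an integral by a finite sum,
\[
\int f\,dp\approx\sum_{n=1}^N w_nf(x_n).
\]
\citet{huszar} showed that the two methods have the same objective. Herding fixes $w_n=1/N$, whereas \bq{} optimises the weights. In their experiments the greedy version of \bq{}, called sequential Bayesian quadrature (\sbq{}), converged much faster than herding. They noticed that its weights can be negative and can sum to less than one, and they examined whether its advantage comes from the weights or from the sample locations. They left open both the rate of \sbq{} and the optimal rate for particular classes of kernels.

In fixed dimension a good deal is now known. The error of \sbq{} is $\mathcal O(N^{-1/2})$ for bounded kernels \citep{santin}. \citet{karvonensantin} recently proved the optimal rate $N^{-s/d}$ for Sobolev kernels of order $s$ and doubling measures on regular domains. Conditions for the \bq{} weights to be positive are given by \citet{kks}, and rates faster than Monte Carlo can also be reached with convex weights \citep{hol,hayakawa}. These results do not separate the methods when $d$ is large. For a Mat\'ern kernel of smoothness $\nu$, the optimal rate reads $N^{-1/2-\nu/d}$, with a constant that depends on $d$.

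Dependence on dimension is the subject of tractability theory. There, lower bounds for non-negative weights are classical \citep[Ch.~10]{nw}. Arbitrary weights are much harder to handle. The main tools are decomposable kernels \citep[Ch.~11]{nw} and a strengthened Schur product theorem \citep{vybiral,hknv}, and they have been applied chiefly to tensor products. We know of no earlier work that determines the high-dimensional cost of quadrature with an isotropic Mat\'ern kernel, or shows that a greedy method attains it.

\paragraph{Summary of contributions} We consider radial kernels that decay like $\exp(-c|x-y|^\alpha)$ with $0<\alpha<2$, and targets whose samples are nearly orthogonal and of nearly equal length. First, we compute the exponent of the smallest error achievable with $N$ samples, and prove that \sbq{} achieves it. Second, we show that it is strictly better than the Monte Carlo exponent over an explicit range of budgets. Third, we show that this improvement needs all three features discussed by \citet{huszar}: negative weights, non-normalised weights, and suitably chosen locations. If any one is removed, the Monte Carlo exponent cannot be beaten.

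The proofs write the kernel as a mixture of Gaussian kernels and let the bandwidth be complex. The upper and lower bounds then lead to the same potential problem on a slit half-plane, which can be solved explicitly.

\section{HERDING AND BAYESIAN QUADRATURE}

\subsection{Maximum Mean Discrepancy}

Let $k$ be a kernel on $\R^d$ with $k(x,x)=1$ and reproducing kernel Hilbert space (RKHS) $\He$. A finite signed measure $\lambda$ has mean element $\mu_\lambda=\int k(\cdot,x)\,d\lambda(x)$. An \emph{$N$-point rule} is a measure $q=\sum_{n=1}^Nw_n\delta_{x_n}$ with $x_n\in\R^d$ and $w_n\in\R$. Its error is the maximum mean discrepancy (MMD)
\[
\epsilon(q)=\|\mu_p-\mu_q\|=\sup_{\|f\|\le1}\Big|\int f\,dp-\int f\,dq\Big| .
\]
For given locations, the \bq{} weights minimise $\epsilon(q)$. The minimal $\epsilon^2(q)$ is the posterior variance of $\int f\,dp$ under a centred Gaussian process prior with covariance $k$ \citep{huszar}. We write the prior variance as
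\[
\epsilon_0^2=\|\mu_p\|^2=e^{-L}.
\]
Monte Carlo has $\E\,\epsilon^2(q)=(1-\epsilon_0^2)/N$. It therefore needs about $e^L$ samples before it improves on the prior.

\subsection{Kernels and Targets}

The dimension tends to infinity, and we suppress the dependence of $p$, $L$ and $N$ on $d$.

\begin{ass}\label{a:kernel}
The kernel is $k(x,y)=\int_0^\infty e^{-|x-y|^2/t}\,m(t)\,dt$. Here $m$ is a fixed, positive, continuous probability density on $(0,\infty)$, and $-\log m(t)\sim ct^b$ as $t\to\infty$ for some $b,c>0$. We put $\alpha=2b/(1+b)$.
\end{ass}

Every Mat\'ern kernel qualifies with $b=\alpha=1$, because
\begin{equation}\label{eq:matern}
\frac{2^{1-\nu}}{\Gamma(\nu)}s^\nu K_\nu(s)=\frac1{\Gamma(\nu)}\int_0^\infty e^{-s^2/(4T)}\,T^{\nu-1}e^{-T}\,dT .
\end{equation}
So does $\exp(-|x-y|^\alpha)$ for $0<\alpha<2$. In that case $1/t$ has a one-sided $(\alpha/2)$-stable law. Its density is positive and continuous, and its logarithm is asymptotic to $-cs^{-\alpha/(2-\alpha)}$ as $s\downarrow0$ \citep[Ch.~2]{zolotarev}.

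\begin{ass}\label{a:target}
There are radii $r=r_d\to\infty$ such that, for independent $X,X'\sim p$ and each fixed $\delta>0$,
\[
r^{-\alpha}\log\Pp\Big(\big||X|^2-r^2\big|>\delta r^2\ \text{ or }\ |X\cdot X'|>\delta r^2\Big)\to-\infty .
\]
\end{ass}

A lengthscale $\ell$ is absorbed into the target by replacing $X$ with $X/\ell$. Suppose the original coordinates are i.i.d.\ from a fixed sub-Gaussian law with mean zero and variance one. Then $r=\sqrt d/\ell$, and Bernstein's inequality bounds the probability above by $4e^{-c_\delta d}$. Hence Assumption~\ref{a:target} holds whenever $d^{1/2-1/\alpha}\ll\ell\ll d^{1/2}$, and in particular for every fixed $\ell$.

\subsection{Sequential Sampling}

Given $x_1,\dots,x_n$, let $e_n$ be the part of $\mu_p$ orthogonal to $k(\cdot,x_1),\dots,k(\cdot,x_n)$. The \bq{} error is $\epsilon_n=\|e_n\|$. Adding a point $x$ lowers $\epsilon_n^2$ by $e_n(x)^2/P_n(x)^2$, where $P_n(x)\le1$ is the distance of $k(\cdot,x)$ from the span of the earlier elements, and $0/0=0$. The reduction is therefore at least $e_n(x)^2$.

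\sbq{} picks the point with the largest reduction. As the supremum need not be attained, we allow any point that achieves a fixed fraction $c_0>0$ of it. Our analysis needs even less. Let $\rho$ be the law of the shrunken sample $\sqrt U X$, where $X\sim p$ and, independently, $U$ equals $1$ with probability $\frac12$ and is otherwise uniform on $(0,1)$. We use only that
\begin{equation}\label{eq:greedy}
\E\big[\epsilon_n^2-\epsilon_{n+1}^2\mid x_1,\dots,x_n\big]\ge c_0\int e_n^2\,d\rho .
\end{equation}
This also holds if each step searches a finite pool that contains one fresh draw from $\rho$.

\section{RATES OF CONVERGENCE}

Define
\begin{equation}\label{eq:V}
\kappa=\int_0^{\pi/2}\sin^{1+b}\theta\,d\theta,\qquad
I=\int_0^{\pi/2}\sin^{b}\theta\,d\theta,\qquad
V(s)=\frac bI\int_0^1u^{b-1}\arcsin(us)\,du .
\end{equation}
Wallis' identity gives $(1+b)\kappa I=\pi/2$. For $R\ge1$ and $\beta\ge0$ let
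\[
J(R)=\max_{0\le s\le1}\Big(\frac{bs}R-R^bV(s)\Big),\qquad
\Ex(\beta)=\begin{cases}1,&\beta\le\kappa,\\[2pt]
\beta+\dfrac{J\big((\beta/\kappa)^{1/b}\big)}{1+b},&\beta>\kappa.\end{cases}
\]
Finally put $R_1=(\pi/(2\kappa))^{1/(1+b)}$ and $\beta_1=\kappa R_1^b$. We check in Section~\ref{sec:potential} that $\Ex$ is continuous, that $\kappa<1<\beta_1$, and that
\begin{equation}\label{eq:shape}
\Ex(\beta)>\max(1,\beta)\ \text{ for }\kappa<\beta<\beta_1,\qquad \Ex(\beta)=\beta\ \text{ for }\beta\ge\beta_1 .
\end{equation}

\begin{thm}\label{t:main}
Under Assumptions~\ref{a:kernel} and~\ref{a:target}, let $(\log N)/L\to\beta\in[0,\infty)$.
\begin{enumerate}
\item[(a)] \sbq{} has $\epsilon_N^2\le e^{-(\Ex(\beta)+o(1))L}$. The same bound holds for $\E\,\epsilon_N^2$ under any selection method satisfying \eqref{eq:greedy}.
\item[(b)] Every $N$-point rule has $\epsilon^2(q)\ge e^{-(\Ex(\beta)+o(1))L}$.
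\item[(c)] If $\beta<\kappa$, every $N$-point rule has $\epsilon^2(q)\ge(1-o(1))\,\epsilon_0^2$.
\end{enumerate}
\end{thm}

The posterior variance depends only on the locations. So (b) and (c) also bound the Bayes risk of every adaptive, randomised or nonlinear method that uses $N$ function values.

\begin{thm}\label{t:restricted}
In the same setting, let $q$ be an $N$-point rule with at least one of these properties:
\begin{enumerate}
\item[(i)] its weights sum to one;
\item[(ii)] its weights are non-negative;
\item[(iii)] its locations belong to a pool of $e^{\mathcal O(L)}$ independent draws from $p$.
\end{enumerate}
Then $\epsilon^2(q)\ge(1-o(1))\,\epsilon_0^2$ if $\beta<1$, and $\epsilon^2(q)\ge N^{-1-o(1)}$ if $\beta\ge1$. In case (iii) this holds with probability tending to one, simultaneously for all rules on the pool.
\end{thm}

Combining the theorems with \eqref{eq:shape} gives the sample complexity.

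\begin{cor}\label{c:main}
Fix $\eta\in(0,1)$. The number of samples needed to reach error $\eta\epsilon_0$ is $e^{(\kappa+o(1))L}$, both for \sbq{} and for the best possible rule. For Monte Carlo and for the best rule with non-negative weights, it is $e^{(1+o(1))L}$.
\end{cor}

\subsection{Mat\'ern Kernels}

Take the kernel \eqref{eq:matern} with $s=|x-y|/\ell$ for a fixed $\ell$, and a standard Gaussian target. Then $\kappa=\pi/4$, and Lemma~\ref{l:laplace} below gives $L\sim\sqrt{2d}/\ell$. The two sample sizes in Corollary~\ref{c:main} are
\[
\exp\Big(\big(\tfrac\pi4+o(1)\big)\frac{\sqrt{2d}}\ell\Big)\qquad\text{and}\qquad\exp\Big(\big(1+o(1)\big)\frac{\sqrt{2d}}\ell\Big),
\]
whatever the smoothness $\nu$. Here $V(\sin2\theta)=2\theta-\tan\theta$, and the maximum in $J(\sqrt2\cos\theta)$ is at $s=\sin2\theta$. Between $\kappa$ and $\beta_1=\pi/\sqrt8$, the optimal error curve is therefore
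\[
\beta=\frac\pi{\sqrt8}\cos\theta,\qquad \Ex=\sqrt2\Big(\sin\theta+\big(\tfrac\pi4-\theta\big)\cos\theta\Big),\qquad0\le\theta\le\frac\pi4 .
\]

\section{RELATING MMD TO A POTENTIAL PROBLEM}

By rescaling $\R^d$ we may take $c=1$ in Assumption~\ref{a:kernel}. Define $t_*$ and $\Lambda$ by
\[
2r^2=b\,t_*^{1+b},\qquad\Lambda=t_*^b .
\]
Then $r^2/t_*=b\Lambda/2$, $\Lambda\asymp r^\alpha$ and $t_*=e^{o(\Lambda)}$. A quantity is \emph{negligible}, written $e^{-\omega(\Lambda)}$, if for each $C$ it is eventually at most $e^{-C\Lambda}$. From now on $c$ and $C$ denote positive constants independent of $d$. All estimates are uniform in the rule and in the integrand.

By a diagonal argument, we can choose $\delta=\delta_d\to0$ with the following property. Let $S=\{x:||x|^2-r^2|\le\delta r^2\}$, and call a pair $(x,x')$ \emph{typical} if $x,x'\in S$ and $|x\cdot x'|\le\delta r^2$. Then
\begin{equation}\label{eq:typical}
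\Pp\big((X,X')\text{ is not typical}\big)\le e^{-\Lambda/\delta}.
\end{equation}
For a typical pair, $|x-x'|^2/(2r^2)\in[1-2\delta,1+2\delta]$. Assumption~\ref{a:kernel} also gives
\begin{equation}\label{eq:m}
\log m(t+s)=-t^b+o(\Lambda)\quad\text{uniformly for }0\le t\le Ct_*,\ 1\le s\le2 .
\end{equation}

\subsection{Decomposition over Bandwidths}

For a finite signed measure $\lambda$ and $\re z>0$, let
\[
\varphi_\lambda(z)=\int e^{-|x|^2/z}\,d\lambda(x),\qquad\psi_\lambda(z)=\iint e^{-|x-y|^2/z}\,d\lambda(x)\,d\lambda(y).
\]
For real $t>0$, $\psi_\lambda(t)^{1/2}$ is the norm of the mean element of $\lambda$ for a Gaussian kernel. Hence it is a seminorm in $\lambda$, and
\begin{equation}\label{eq:mix}
|\varphi_\lambda(t)|^2\le\psi_\lambda(t),\qquad\|\mu_\lambda\|^2=\int_0^\infty\psi_\lambda(t)\,m(t)\,dt .
\end{equation}
For $\lambda=p$, the last integral is concentrated near $t_*$.

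\begin{lem}\label{l:laplace}
Uniformly for $0\le s\le C$,
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-2sr^2/t}m(t)\,dt\le\exp\big(-(1+b)\Lambda s^{b/(1+b)}+o(\Lambda)\big).
\end{equation}
Moreover $L\sim(1+b)\Lambda$. For fixed $\eta\in(0,1)$, the window $W_\eta=[(1-\eta)t_*,(1+\eta)t_*]$ satisfies $\int_{W_\eta^c}\psi_p\,m\,dt=o(\epsilon_0^2)$.
\end{lem}

\begin{proof}
For $0<a<1$, the integral $C_a=\int e^{at^b}m(t)\,dt$ is finite. So for any measurable $A\subset(0,\infty)$,
\[
\int_Ae^{-2sr^2/t}m(t)\,dt\le C_a\exp\Big(-a\inf_{t\in A}\big(2sr^2/t+t^b\big)\Big).
\]
With $t=t_*/\gamma$, the expression being minimised is $\Lambda(bs\gamma+\gamma^{-b})$. Its infimum over $\gamma>0$ is $(1+b)\Lambda s^{b/(1+b)}$. Letting $a\uparrow1$ gives \eqref{eq:laplace}. By \eqref{eq:typical},
\[
\tfrac12e^{-2(1+2\delta)r^2/t}\le\psi_p(t)\le e^{-2(1-2\delta)r^2/t}+e^{-\Lambda/\delta}.
\]
Integrate the lower bound against $m$ over $[t_*+1,t_*+2]$, and the upper bound over $(0,\infty)$. This gives $L\sim(1+b)\Lambda$. Finally, $b\gamma+\gamma^{-b}$ has its unique minimum at $\gamma=1$, so the choice $A=W_\eta^c$ gives a strictly larger exponent.
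\end{proof}

We write $B=(1+b)\beta$ throughout, so that $N=e^{B\Lambda+o(\Lambda)}$.

\subsection{Complex Bandwidths}

The next lemma is the only way in which the number of samples enters our lower bounds for general rules. It extends the inequality of \citet{vybiral} \citep[see also][]{hknv}, which gives the case $z=\infty$. We use the Gaussian feature map
\[
F_t(x)=e^{-x\cdot x/t}\Big(\frac{(2/t)^{|j|/2}x^j}{\sqrt{j!}}\Big)_{j\in\mathbb N_0^d},\qquad\langle F_t(x),F_t(y)\rangle_{\ell^2}=e^{-|x-y|^2/t}.
\]

\begin{lem}\label{l:rank}
If $q$ is an $N$-point rule and $\re z\ge t>0$, then
\[
|\varphi_q(z)|^2\le N\psi_q(t)\qquad\text{and}\qquad|\psi_q(z)|\le N\psi_q(t).
\]
\end{lem}

\begin{proof}
Let $\Pi$ be an orthogonal projection of $\R^d$. We claim that
\begin{equation}\label{eq:rank}
\Big|\sum_nw_ne^{-|\Pi x_n|^2/z}\Big|^2\le N\psi_q(t)\qquad\text{whenever }\re z\ge t/2 .
\end{equation}
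After a rotation, $\Pi$ projects onto the first $l$ coordinates. The operator $T=\sum_nw_nF_{2t}(x_n)F_{2t}(x_n)^\top$ has rank at most $N$ and squared Hilbert--Schmidt norm $\psi_q(t)$. Its trace norm is therefore at most $(N\psi_q(t))^{1/2}$. Let $D$ be the diagonal operator with entries $(1-t/z)^{j_1+\dots+j_l}$. It is a contraction, since $|1-t/z|\le1$. Summing the exponential series gives $\operatorname{tr}(DT)=\sum_nw_ne^{-|\Pi x_n|^2/z}$, which proves \eqref{eq:rank}.

The first assertion is the case where $\Pi$ is the identity. For the second, apply \eqref{eq:rank} at $z/2$ to the $N^2$-point rule $q\otimes q$ on $\R^{2d}$. Take the projection with $|\Pi(x,y)|^2=|x-y|^2/2$, and note that $\psi_{q\otimes q}=\psi_q^2$.
\end{proof}

By \eqref{eq:mix}, some $t_1\in[\frac12,1]$ has $\psi_{q-p}(t_1)\le C\epsilon^2(q)$. Also $\psi_p(t_1)\le e^{-r^2}+e^{-\Lambda/\delta}$ is negligible. Since $N=e^{\mathcal O(\Lambda)}$, the triangle inequality and Lemma~\ref{l:rank} give
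\begin{equation}\label{eq:sup}
\psi_q(t_1)^{1/2}\le C\epsilon(q)+e^{-\omega(\Lambda)},\qquad
\Big|\sum_nw_n\Big|\le\sup_{\re z\ge1}|\varphi_q(z)|\le C\sqrt N\,\epsilon(q)+e^{-\omega(\Lambda)} .
\end{equation}

\subsection{The Potential}\label{sec:potential}

With principal branches, $V$ extends analytically to $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, and $V'=b\tau$, where
\[
\tau(\gamma)=\frac1I\int_0^1\frac{u^b\,du}{\sqrt{1-u^2\gamma^2}} .
\]
The function $\re V$ is a weighted average of the harmonic measures of nested slits. This imitates the construction of the Ullman distribution for Freud weights \citep[Ch.~IV]{safftotik}. For $R>0$ put
\[
V_R(\gamma)=R^bV(R\gamma),\qquad\tau_R(\gamma)=R^{1+b}\tau(R\gamma),\qquad B_R=(1+b)\kappa R^b,
\]
so that $V_R'=b\tau_R$. Let $\Omega_R$ be the half-plane $\re\gamma>0$ with the \emph{slit} $[1/R,\infty)$ removed.

\begin{lem}\label{l:pot}
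The following hold, with constants depending on $R$.
\begin{enumerate}
\item[(a)] On $\Omega_R$ we have $0\le\re V_R\le B_R$, $\re\tau_R>0$ and $|\tau_R(\gamma)|\le C/(1+|\gamma|)$.
\item[(b)] For real $y$, $\re V_R(iy)=0$. The value $\tau_R(iy)$ is real, positive and decreasing in $|y|$, and $|\frac d{dy}\tau_R(iy)|\ge c|y|(1+y^2)^{-3/2}$.
\item[(c)] As $\gamma$ tends to a point $\gamma_0$ of the slit, $\re V_R(\gamma)\to B_R-\gamma_0^{-b}$ and $\re\tau_R(\gamma)\to\gamma_0^{-1-b}$.
\item[(d)] On $[0,1/R]$, $\tau_R$ increases from $(R/R_1)^{1+b}$ to $R^{1+b}$, and $\tau_R'>0$ in the interior. Uniformly for $x$ in a compact subset of $(0,1/R)$ and all real $y$,
\[
\re V_R(x+iy)\le V_R(x)-c\min(y^2,1).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By scaling we may take $R=1$, where $B_1=\pi/(2I)$.

(a) On $\Omega_1$ we have $0\le\re\arcsin(u\gamma)\le\pi/2$ and $\re(1-u^2\gamma^2)^{-1/2}>0$. Since $|1-u^2\gamma^2|\ge|1-u^2|\gamma|^2|$,
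\[
I|\tau(\gamma)|\le|\gamma|^{-1-b}\int_0^{|\gamma|}v^b|1-v^2|^{-1/2}\,dv\le\frac C{1+|\gamma|}.
\]

(b) The arcsine is imaginary on the imaginary axis. The other claims follow by differentiating $\tau(iy)=I^{-1}\int_0^1u^b(1+u^2y^2)^{-1/2}du$.

(c) For $u>1/\gamma_0$, the real part of $\arcsin(u\gamma)$ tends to $\pi/2$ and that of $(1-u^2\gamma^2)^{-1/2}$ tends to $0$. The integrands are bounded in $L^{3/2}(0,1)$, so we may pass to the limit. Integration by parts gives $\int_0^1bv^{b-1}\arcsin v\,dv=\pi/2-I$. The limit of $\re V$ is thus
\[
I^{-1}\Big(\gamma_0^{-b}\big(\tfrac\pi2-I\big)+\tfrac\pi2\big(1-\gamma_0^{-b}\big)\Big)=B_1-\gamma_0^{-b}.
\]
The limit of $\re\tau$ is $I^{-1}\gamma_0^{-1-b}\int_0^1v^b(1-v^2)^{-1/2}dv=\gamma_0^{-1-b}$.

(d) Monotonicity is clear from the integral, with $\tau(0)=1/((1+b)I)=R_1^{-1-b}$ and $\tau(1)=1$. For small $|y|$, the inequality follows from Taylor's formula and $V''(x)>0$. For $x,y>0$, the integrand of $\tau(x+iy)$ has positive imaginary part, so $\partial_y\re V(x+iy)=-b\im\tau(x+iy)<0$. As $\re V$ is even in $y$, the inequality extends to all $y$.
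\end{proof}

We can now verify \eqref{eq:shape}. We have $J(R)=\max_{0\le\gamma\le1/R}(b\gamma-V_R(\gamma))$, and the function being maximised has derivative $b(1-\tau_R)$. By (d), $J(R)=0$ for $R\ge R_1$. For $1<R<R_1$ the maximum is positive, and is attained at the point
\[
\gamma_R\in(0,1/R)\quad\text{with}\quad\tau_R(\gamma_R)=1 .
\]
If $\beta=\kappa R^b$, then $B=B_R$ and $(1+b)\Ex(\beta)=B_R+J(R)$. Taking $\gamma=1/R$ and using (c) gives $B_R+J(R)\ge b/R+R^b$, with equality at $R=1$. The right side equals $1+b$ at $R=1$ and is larger for $R>1$. This proves \eqref{eq:shape} and the continuity of $\Ex$. In particular $\beta_1=\Ex(\beta_1)>1$, while $\kappa<1$ is clear from \eqref{eq:V}.

We shall use the following form of the maximum principle.

\begin{lem}\label{l:max}
Let $h$ be bounded and analytic on $\Omega_R$, and continuous up to the imaginary axis. Suppose that $\limsup|h|\le M$ at each point of the slit. Then for $0<\gamma<1/R$,
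\[
|h(\gamma)|\le M+\frac1\pi\int_\R\frac{\gamma\,|h(iy)|}{\gamma^2+y^2}\,dy .
\]
\end{lem}

\begin{proof}
Subtract from $|h|$ the Poisson integral of $|h(iy)|$ for the right half-plane. The difference is bounded and subharmonic on $\Omega_R$, and its upper limit is at most $M$ at every finite boundary point. By the extended maximum principle \citep[Sec.~3.6]{ransford}, it is at most $M$ throughout $\Omega_R$.
\end{proof}

\section{THE RATE OF SBQ}

\subsection{A Sampling Inequality}

We show that a function with a large integral cannot be too small on the shrunken samples. The idea is to continue $\E f(\sqrt s X)$ analytically in $s$, and to extrapolate from $s<1$ to $s=1$.

\begin{prop}\label{p:sampling}
Fix $\beta>\kappa$. Uniformly over $f\in\He$,
\begin{equation}\label{eq:sampling}
\Big(\int f\,dp\Big)^2\le e^{-(\Ex(\beta)+o(1))L}\Big(\|f\|^2+e^{\beta L}\int f^2\,d\rho\Big).
\end{equation}
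\end{prop}

\begin{proof}
For $\beta\ge\beta_1$ this follows from $p\le2\rho$. So let $\beta=\kappa R^b$ with $1<R<R_1$, and let $\|f\|=1$.

\emph{Step 1: removing the narrow bandwidths.} Put $t_0=\delta^{1/2}t_*$ and $\sigma=\delta^{1/4}$. Split $k=k_-+k_+$ by integrating over $t<t_0$ and $t\ge t_0$ respectively. Then $f=f_-+f_+$, where each part has norm at most one in the RKHS of the corresponding kernel \citep{aronszajn}. In particular,
\[
f_+(x)=\int_{t_0}^\infty\langle v_t,F_t(x)\rangle\,m(t)\,dt\qquad\text{with}\qquad\int_{t_0}^\infty\|v_t\|^2m(t)\,dt\le1 .
\]
For $x\in\mathbb C^d$ we have $\|F_t(x)\|^2=e^{4|\im x|^2/t}$. So this formula, read bilinearly, extends $f_+$ to an entire function. As $S$ is bounded,
\[
G(s)=\E\big[1_S(X)\,f_+(\sqrt s\,X)\big]
\]
is analytic for $\re s>0$.

For real $s\ge\sigma$ and a typical pair, $k_-(\sqrt s\,x,\sqrt s\,x')\le e^{-\sigma r^2/t_0}=\exp(-b\Lambda\delta^{-1/4}/2)$. Cauchy--Schwarz in the RKHS of $k_-$ and \eqref{eq:typical} then show that $\E[1_S(X)f_-(\sqrt s\,X)]$ is negligible. Since also $|f|\le1$, we obtain
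\begin{equation}\label{eq:Greal}
\big|G(s)-\E f(\sqrt s\,X)\big|\le e^{-\omega(\Lambda)}\qquad(\sigma\le s\le1).
\end{equation}

\emph{Step 2: complex dilations.} Let $\re s>0$ and $|s|\le C$. By Cauchy--Schwarz,
\[
|G(s)|^2\le\int_{t_0}^\infty\E\Big[1_S(X)1_S(X')\exp\Big(-\frac{s|X|^2+\bar s|X'|^2-2|s|\,X\cdot X'}t\Big)\Big]m(t)\,dt .
\]
On typical pairs, the exponential has modulus at most $\exp(-2r^2\re s/t+4\delta|s|r^2/t_0)$, and $\delta r^2/t_0=o(\Lambda)$. On the remaining pairs in $S\times S$ its modulus is at most $\exp(C\Lambda\delta^{-1/2})$, so by \eqref{eq:typical} their contribution is negligible. Now \eqref{eq:laplace} gives, uniformly in $s$,
\begin{equation}\label{eq:Gcomplex}
|G(s)|^2\le\exp\big(-(1+b)\Lambda(\re s)^{b/(1+b)}+o(\Lambda)\big).
\end{equation}

\emph{Step 3: extrapolation.} Consider
\[
h(\gamma)=\frac\gamma{1+\gamma}\;G\big(\sigma+\tau_R(\gamma)\big)^2\exp\Big(\Lambda\big[B_R+b\gamma\tau_R(\gamma)-V_R(\gamma)\big]\Big).
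\]
By Lemma~\ref{l:pot}(a), $h$ is bounded and analytic on $\Omega_R$. It is also continuous up to the imaginary axis. At a point $\gamma_0$ of the slit, the real part of the square bracket tends to $(1+b)\gamma_0^{-b}$, by Lemma~\ref{l:pot}(c). Since $\re\tau_R\to\gamma_0^{-1-b}$, this growth is cancelled by \eqref{eq:Gcomplex}. So Lemma~\ref{l:max} applies with $M=e^{o(\Lambda)}$.

On the imaginary axis the bracket has real part $B_R$. There $s=\sigma+\tau_R(iy)$ lies in $(\sigma,1)$ for large $d$, because $\tau_R(0)<1$. Changing variables with Lemma~\ref{l:pot}(b), and then using \eqref{eq:Greal},
\[
\int_\R\frac{|h(iy)|}{1+y^2}\,dy\le Ce^{\Lambda B_R}\int_\sigma^1G(s)^2\,ds\le Ce^{\Lambda B_R}\int f^2\,d\rho+e^{-\omega(\Lambda)} .
\]
Apply Lemma~\ref{l:max} at the point $\gamma\in(0,1/R)$ where $\tau_R(\gamma)=1-\sigma$. This point tends to $\gamma_R$, so the bracket there tends to $B_R+J(R)$. We get
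\[
G(1)^2\,e^{\Lambda(B_R+J(R))}\le e^{o(\Lambda)}\Big(1+e^{\Lambda B_R}\int f^2\,d\rho\Big).
\]
Together with \eqref{eq:Greal} at $s=1$ and $L\sim(1+b)\Lambda$, this is \eqref{eq:sampling}.
\end{proof}

\subsection{Greedy Selection}

What remains is the standard recursion for greedy algorithms \citep{devore}.

\begin{proof}[Proof of Theorem~\ref{t:main}(a)]
For $\beta\le\kappa$, use $\epsilon_N\le\epsilon_0$. Otherwise write the right side of \eqref{eq:sampling} as $a(\|f\|^2+M\int f^2d\rho)$, with $M=e^{\beta L}$. Take $f=e_n$. Since $\int e_n\,dp=\|e_n\|^2=\epsilon_n^2$,
\[
\int e_n^2\,d\rho\ge\frac{\epsilon_n^4/a-\epsilon_n^2}M .
\]
The sequence $y_n=\E\,\epsilon_n^2$ is non-increasing. If $y_N>2a$, then \eqref{eq:greedy} and Jensen's inequality give $y_n-y_{n+1}\ge c_0y_n^2/(2aM)$ for all $n<N$. Hence $1/y_{n+1}\ge1/y_n+c_0/(2aM)$. In either case,
\[
y_N\le2a\max\big(1,M/(c_0N)\big)=e^{-(\Ex(\beta)+o(1))L}.\qedhere
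\]
\end{proof}

\section{OPTIMALITY}

\subsection{Below the Threshold}\label{sec:below}

The norm of $\mu_p$ comes from bandwidths near $t_*$. We show that a rule with too few points cannot place a fixed share of its own norm there.

Optimising over a common factor of the weights gives $\epsilon^2(q)\ge\epsilon_0^2-\langle\mu_q,\mu_p\rangle^2/\|\mu_q\|^2$; the case $\mu_q=0$ is trivial. So we rescale $q$ to have $\|\mu_q\|=1$, and must show that $\langle\mu_q,\mu_p\rangle=o(\epsilon_0)$. By Cauchy--Schwarz and Lemma~\ref{l:laplace},
\[
|\langle\mu_q,\mu_p\rangle|\le\int\sqrt{\psi_q\psi_p}\;m\,dt\le\epsilon_0\Big(\int_{W_\eta}\psi_q\,m\,dt\Big)^{1/2}+o(\epsilon_0).
\]
It therefore suffices to find a fixed $\eta>0$ for which
\begin{equation}\label{eq:window}
\int_{W_\eta}\psi_q\,m\,dt\to0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:main}(c)]
As $\beta<\kappa$, we can choose $R<1$ with $B<B_R$. Let $\Psi(z)=\int_1^2\psi_q(z+s)\,ds$. Since $\int\psi_q\,m=1$, some $t\in[\frac12,1]$ has $\psi_q(t)\le C$. So Lemma~\ref{l:rank} gives $|\Psi(z)|\le CN$ for $\re z\ge0$. For real $0\le t\le t_*$, the same normalisation and \eqref{eq:m} give $0\le\Psi(t)\le e^{t^b+o(\Lambda)}$.

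Consider $h(\gamma)=\Psi(t_*/\gamma)\,e^{\Lambda(V_R(\gamma)-B_R)}$, whose singularity at $\gamma=0$ is removable. By Lemma~\ref{l:pot}, it is bounded on $\Omega_R$, and its modulus is at most $C$ on the imaginary axis and at most $e^{o(\Lambda)}$ on the slit. Lemma~\ref{l:max} gives $|h|\le e^{o(\Lambda)}$ on $(0,1/R)$. So for $t=t_*/\gamma$, with $\gamma$ in a small fixed neighbourhood of $1$,
\[
\int_{t+1}^{t+2}\psi_q(s)\,m(s)\,ds\le\exp\Big(\Lambda\big[B_R-V_R(\gamma)-\gamma^{-b}\big]+o(\Lambda)\Big).
\]
The bracket vanishes at $\gamma=1/R$. Its derivative $b(\gamma^{-1-b}-\tau_R(\gamma))$ is positive on $(0,1/R)$, since $\tau_R<R^{1+b}$ there. As $1<1/R$, the bracket is at most $-c$ near $\gamma=1$. Summing over $\mathcal O(t_*)=e^{o(\Lambda)}$ unit intervals proves \eqref{eq:window}.
\end{proof}

\subsection{Above the Threshold}

For larger budgets we construct a radial integrand that every $N$-point rule integrates poorly.

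\begin{prop}\label{p:lower}
Fix $R\in(1,R_1)$. Every $N$-point rule satisfies
\[
\epsilon^2(q)\ge\exp\big(-\Lambda\,[\max(B,B_R)+J(R)]+o(\Lambda)\big).
\]
\end{prop}

\begin{proof}
Let $z(\gamma)=1+t_*/\gamma$ and $H(\gamma)=(1+\gamma)^{-2}e^{\Lambda(V_R(\gamma)-B_R)/2}$. For $0\le a<1/R$ define
\[
g(x)=\frac1{2\pi}\int_\R e^{-|x|^2/z(a+iy)}\,H(a+iy)\,dy .
\]
The function $1/z(\gamma)=\gamma/(\gamma+t_*)$ is analytic and has non-negative real part on $\re\gamma\ge0$. Also $|H(\gamma)|\le|1+\gamma|^{-2}$ on $\Omega_R$. So $g$ does not depend on $a$, by Cauchy's theorem. It is real by conjugate symmetry, and $|g|\le1$. We estimate its integrals on three different contours.

\emph{The imaginary axis.} With $a=0$, Lemma~\ref{l:pot}(b) and \eqref{eq:sup} give
\begin{equation}\label{eq:g1}
\Big|\int g\,dq\Big|\le e^{-\Lambda B_R/2}\sup_{\re z\ge1}|\varphi_q(z)|\le Ce^{-\Lambda B_R/2}\sqrt N\,\epsilon(q)+e^{-\omega(\Lambda)} .
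\end{equation}

\emph{The slit.} The number $\int g\,d(p-q)$ is a contour integral of $\varphi_{p-q}(z(\gamma))H(\gamma)$. Move the contour onto the two sides of the slit. There $H$ has continuous one-sided limits, of modulus at most $\gamma^{-2}e^{-\Lambda\gamma^{-b}/2}$. Substituting $t=t_*/\gamma$, and using \eqref{eq:mix}, Cauchy--Schwarz and \eqref{eq:m}, we find
\begin{equation}\label{eq:g2}
\Big|\int g\,d(p-q)\Big|\le\frac1{\pi t_*}\int_0^{Rt_*}\psi_{p-q}(1+t)^{1/2}\,e^{-t^b/2}\,dt\le e^{o(\Lambda)}\epsilon(q).
\end{equation}

\emph{The saddle point.} Take any sequence of points $x=x_d\in S$, so that $u=|x|^2/r^2\to1$. The integrand of $g(x)$ is $(1+\gamma)^{-2}e^{\Lambda(\Theta_d(\gamma)-B_R)/2}$, where
\[
\Theta_d(\gamma)=V_R(\gamma)-\frac{bu\gamma}{1+\gamma/t_*}.
\]
These functions are real on $(0,1/R)$ and converge locally uniformly on $\Omega_R$ to $\Theta(\gamma)=V_R(\gamma)-b\gamma$. At $\gamma_R$ we have $\Theta=-J(R)$, $\Theta'=0$ and $\Theta''>0$. So $\Theta_d$ has a real critical point $a_d\to\gamma_R$, and we take $a=a_d$.

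Along the line $\gamma=a_d+iy$, the real part of $\gamma/(1+\gamma/t_*)=t_*-t_*^2/(t_*+\gamma)$ increases with $|y|$. By Lemma~\ref{l:pot}(d), therefore,
\[
\re\Theta_d(a_d+iy)\le\Theta_d(a_d)-c\min(y^2,1).
\]
The range $|y|>1$ is thus exponentially small relative to the value at $y=0$. On $|y|\le1$, substitute $y=v/\sqrt\Lambda$ and apply Taylor's formula and dominated convergence. This gives
\[
\sqrt\Lambda\;e^{\Lambda(B_R-\Theta_d(a_d))/2}\,g(x)\to\frac1{2\pi(1+\gamma_R)^2}\int_\R e^{-\Theta''(\gamma_R)v^2/4}\,dv>0 .
\]
The sequence $x_d$ was arbitrary, so $g\ge e^{-\Lambda(B_R+J(R))/2+o(\Lambda)}$ uniformly on $S$. Since $|g|\le1$ and $p(S^c)$ is negligible,
\begin{equation}\label{eq:g3}
\int g\,dp\ge e^{-\Lambda(B_R+J(R))/2+o(\Lambda)} .
\end{equation}

The left side of \eqref{eq:g3} is at most the sum of the right sides of \eqref{eq:g1} and \eqref{eq:g2}. Solving for $\epsilon(q)$, with $N=e^{B\Lambda+o(\Lambda)}$, completes the proof.
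\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(b)]
If $\kappa<\beta<\beta_1$, apply Proposition~\ref{p:lower} with $B_R=B$. If $\beta\le\kappa$, let $R\downarrow1$, so that $B_R+J(R)\to1+b$. If $\beta\ge\beta_1$, let $R\uparrow R_1$, so that $J(R)\to0$.
\end{proof}

\section{WEIGHTS AND LOCATIONS}

We now prove Theorem~\ref{t:restricted}, one restriction at a time.

\subsection{Normalised Weights}

If $\sum_nw_n=1$, then \eqref{eq:sup} gives $\epsilon^2(q)\ge c/N$. This proves both claims in case (i).

\subsection{Non-negative Weights}

For non-negative weights and $0<t'<t''$, H\"older's inequality gives
\begin{equation}\label{eq:holder}
\varphi_q(t'')\le\varphi_q(t')^{t'/t''}\Big(\sum_nw_n\Big)^{1-t'/t''},\qquad
\psi_q(t'')\le\psi_q(t')^{t'/t''}\Big(\sum_nw_n\Big)^{2(1-t'/t'')} .
\end{equation}

First let $\beta<1$, and normalise $\|\mu_q\|=1$ as in Section~\ref{sec:below}. As $k\ge0$, we have $\sum_nw_n^2\le1$, so $(\sum_nw_n)^2\le N$. Since $B<1+b$, there is an $R<1$ close to $1$ with $R^{1+b}+B(1-R)<1$. By \eqref{eq:m}, some $t'\in[Rt_*+1,Rt_*+2]$ has $\psi_q(t')\le e^{\Lambda R^b+o(\Lambda)}$. For $t=t_*/\gamma$ with $\gamma$ near $1$, \eqref{eq:holder} then gives
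\[
\psi_q(t)\,m(t)\le\exp\Big(\Lambda\big[R^{1+b}\gamma+B(1-R\gamma)-\gamma^{-b}\big]+o(\Lambda)\Big).
\]
The bracket is at most $-c$ near $\gamma=1$, which proves \eqref{eq:window}.

Now let $\beta\ge1$. Suppose that along a subsequence $\epsilon^2(q)\le e^{-B'\Lambda}$ for some $B'>B\ge1+b$. For any fixed $\gamma$ with $b\gamma+\gamma^{-b}<B'$, there is a $t\in[t_*/\gamma+1,t_*/\gamma+2]$ with
\[
|\varphi_q(t)-\varphi_p(t)|^2\le\psi_{q-p}(t)\le e^{\Lambda(\gamma^{-b}-B')+o(\Lambda)} .
\]
By \eqref{eq:typical}, $\varphi_p(t)=e^{-b\gamma\Lambda/2+o(\Lambda)}$, and so $\varphi_q(t)=e^{-b\gamma\Lambda/2+o(\Lambda)}$ as well. Use this for two distinct values of $\gamma$ near $1$ in the first inequality of \eqref{eq:holder}. The leading exponents cancel, leaving $\sum_nw_n\ge e^{-o(\Lambda)}$. Then \eqref{eq:sup} gives $\epsilon^2(q)\ge e^{-B\Lambda-o(\Lambda)}$, a contradiction. This proves case (ii).

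\subsection{Locations Drawn from the Target}

By \eqref{eq:typical}, Markov's inequality and a union bound, two events hold with probability tending to one. All pairs of distinct pool points are typical. And for each pool point $x$, the pair $(x,X')$ is typical except with conditional probability at most $e^{-\Lambda/(2\delta)}$. On these events, \eqref{eq:laplace} gives $0\le\mu_p(x)\le\epsilon_0^2\,e^{o(\Lambda)}$ throughout the pool.

Fix $\eta>0$, and suppose that a rule on the pool has $\epsilon^2(q)\le(1-\eta)\epsilon_0^2$. We may assume that its locations are distinct. Expanding the square gives $\sum_nw_n\mu_p(x_n)\ge\eta\epsilon_0^2/2$, so $\sum_n|w_n|\ge e^{-o(\Lambda)}$. The Gaussian Gram matrix at bandwidth $t_1\le1$ has off-diagonal entries at most $e^{-r^2}$, which is negligible. Therefore
\[
\psi_q(t_1)\ge\tfrac12\sum_nw_n^2\ge e^{-o(\Lambda)}/N ,
\]
and \eqref{eq:sup} yields $\epsilon^2(q)\ge e^{-o(\Lambda)}/N$. For $\beta<1$ this contradicts $\epsilon^2(q)\le\epsilon_0^2$, so no such rule exists. For $\beta\ge1$ it is the required bound, and rules with $\epsilon^2(q)>(1-\eta)\epsilon_0^2$ satisfy that bound trivially. This proves case (iii). \qed

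\subsection{Negative Weights and Shrinkage}

The behaviour of the weights observed by \citet{huszar} is thus forced.

\begin{cor}
Let $\kappa<\beta<\beta_1$. For large $d$ the \sbq{} rule has a negative weight, and
\[
\Big|\sum_nw_n\Big|\le e^{-(\Ex(\beta)-\beta+o(1))L/2}\to0 .
\]
\end{cor}

\begin{proof}
By Theorem~\ref{t:main}(a) and \eqref{eq:shape}, the error of \sbq{} is below the bound of Theorem~\ref{t:restricted}(ii). The estimate on the sum follows from Theorem~\ref{t:main}(a) and \eqref{eq:sup}.
\end{proof}

\section{DISCUSSION}

\subsection{Choice of Kernel}

In fixed dimension, the rate is governed by the smoothness of the kernel at the origin. In our regime smoothness has no effect on the exponent, and only the tail of the kernel matters. We have $\kappa=\pi/4$ at $\alpha=1$ and $\kappa=2/3$ at $\alpha=4/3$, and $\kappa\to0$ as $\alpha\to2$. Consequently there is no single power $C$ such that, for all of these kernels, non-negative rules with $N^C$ samples match \sbq{} with $N$ samples.

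The advantage takes the form of an earlier start. \sbq{} begins to reduce the variance at $N=e^{\kappa L}$ and Monte Carlo at $N=e^L$, and their exponents meet at $N=e^{\beta_1L}$. These statements concern exponents as $L\to\infty$. They do not address the behaviour as $N\to\infty$ in fixed dimension, and they do not cover the Gaussian kernel used in the experiments of \citet{huszar}.

\subsection{Choice of Candidates}

\citet{briol} showed that kernel quadrature is sensitive to the distribution from which its points are drawn. Here the effect is visible in the exponent. A pool of size $e^{\mathcal O(L)}$ drawn from $p$ gives no gain over Monte Carlo. One fresh candidate from $\rho$ per step gives the optimal exponent. In particular, \bq{} at independent draws from $\rho$ is also optimal in this sense.

\subsection{Computational Complexity}

\citet{huszar} count $\mathcal O(N)$, $\mathcal O(N^2)$ and $\mathcal O(N^3)$ operations for Monte Carlo, herding and \sbq{}. They suggest that \sbq{} may sometimes recover its higher cost by needing fewer samples. Table~\ref{tbl} confirms this, with kernel values and kernel means counted at unit cost. For $\alpha>4/3$ we have $3\kappa<2$, so \sbq{} needs fewer operations than herding as well as fewer function values. For $\alpha$ close enough to $2$ we have $3\kappa<1$, and it needs fewer operations than Monte Carlo. With candidates from $\rho$, these counts hide no optimisation step.

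\begin{table}[t]
\centering
\begin{tabular}{l|cc}
method & function values & operations\\
\hline
i.i.d.\ Monte Carlo & $M$ & $M$\\
herding & at least $M$ & at least $M^2$\\
best non-negative or normalised rule & $M$ & --\\
\bq{} at i.i.d.\ samples from $p$ & $M$ & $M^3$\\
\sbq{} & $M^\kappa$ & $M^{3\kappa}$\\
best unrestricted rule & $M^\kappa$ & --
\end{tabular}
\caption{Cost of reaching a fixed fraction of the prior error, up to factors $M^{o(1)}$, where $M=1/\epsilon_0^2$. Operation counts refer to the standard implementations. For Mat\'ern kernels, $\kappa=\pi/4$.}
\label{tbl}
\end{table}

\section{CONCLUSIONS}

For Mat\'ern and power-exponential kernels with concentrated high-dimensional targets, we have found the optimal error exponent of kernel quadrature, and shown that \sbq{} attains it. \sbq{} improves by a power of the sample size on every form of herding with non-negative or normalised weights. The improvement requires negative weights, shrinkage, and locations that are not simply drawn from the target.

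\subsection{Future Work}

We have not quantified the $o(1)$ terms. The width of the transition at $N=e^{\kappa L}$, and its dependence on the smoothness, determine the dimension at which the separation becomes visible in practice. Our lower bound also holds for all locations, while greedy and random shrunken locations attain it equally well. Any further benefit of greedy selection must therefore lie in these lower-order terms.

\end{document}
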